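\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}

\def\R{{\bf R}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\Sym{{\bf S}}
\def\B{\mathbb{B}}
\def\LL{\mathscr{L}}
\def\ox{\bar x}
\def\oy{\bar y}
\def\oz{\bar z}
\def\op{\bar p}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\Th{\Theta}
\def\sub{\partial}
\def\dd{{\rm d}^2}
\def\fd{\widetilde{\rm d}^{\,2}}
\def\sd{\widehat{\rm d}^{\,2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
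\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\Large\bf Characterizations of Linear Convergence of Augmented\\[.5ex] Lagrangian Methods for Composite Optimization Problems}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} We determine the convex outer functions for which second-order sufficiency guarantees local linear convergence of the augmented Lagrangian method (ALM) in composite optimization. The second-order sufficient condition alone yields a linear rate for every problem with a given outer function if and only if the subgradient mapping of that function is calm and its value is locally polyhedral. The same condition together with calmness of the multiplier mapping yields a linear rate for every problem if and only if the outer function has a new property, called facial semi-stability. This property passes to spectral functions and holds for products of exponential and power cones. It fails for the simplest nontrivial cone of positive semidefinite completable matrices. Both characterizations rest on two-sided estimates showing that the local speed of the ALM, linear or not, is governed by a convex function built from first derivatives only. We also answer, in the negative, a question of Hang and Sarabi on semi-strict graphical derivatives.\\[1ex]
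{\bf Keywords.} augmented Lagrangian, nonunique Lagrange multipliers, second-order sufficient condition, facial semi-stability, calmness, linear convergence.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 90C31, 65K05, 49J52, 49J53
}

\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes \cite{Hes} and Powell \cite{Pow} owes much of its success to the fact that it converges linearly with a bounded penalty parameter. For nonlinear programs, the classical proofs of this fact used linear independence of the active constraints and strict complementarity. Fern\'andez and Solodov \cite{FS} removed both assumptions: the second-order sufficient condition (SOSC) at a single Lagrange multiplier is enough, however large the set of multipliers may be. Much later work has aimed at carrying their theorem over to the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\psi(x):=\ph(x)+g(\Phi(x))\quad\mbox{subject to}\;\;x\in\Th .
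\end{equation}
Here $\X$ and $\Y$ are Euclidean spaces, $\ph:\X\to\R$ and $\Phi:\X\to\Y$ are ${\cal C}^2$, the outer function $g:\Y\to(-\infty,\infty]$ is proper, lsc, and convex, and $\Th$ is closed and convex. The augmented Lagrangian of \eqref{comp} is
\begin{equation}\label{aug}
\LL(x,y,\rho)=\ph(x)+\min_{z\in\Y}\big\{g(z)+\la y,\Phi(x)-z\ra+\tfrac{\rho}{2}\|\Phi(x)-z\|^2\big\}.
\end{equation}
Near a solution $\ox$, the {\em exact} ALM with radius $\gamma>0$ is the iteration
\begin{equation}\label{exact}
x^{k+1}\in\mathop{\rm argmin}_{x\in\Th\cap\B_\gamma(\ox)}\LL(x,y^k,\rho_k),\qquad y^{k+1}=y^k+\rho_k\nabla_y\LL(x^{k+1},y^k,\rho_k).
\end{equation}

Hang and Sarabi \cite{HS21} extended the Fern\'andez--Solodov theorem to convex piecewise linear-quadratic (CPLQ) functions $g$. Beyond this class, the linear rates known to us require further hypotheses. These include nondegeneracy with the strong SOSC \cite{SSZ}, uniqueness of the multiplier \cite{DM,HMS,KS}, a relative interior condition on the multiplier \cite{WD}, and strong variational sufficiency \cite{R23}. The closest result to ours is the later theorem of Hang and Sarabi \cite[Theorem~5.6]{HS}, which allows nonunique multipliers. Besides the SOSC, it assumes that $\Th$ is affine, that the multiplier mapping is calm, and that $g$ has two second-order properties. One is semi-stability of its second subderivative. The other is either nondegenerate ${\cal C}^2$-decomposability or an identity for the semi-strict graphical derivative of $\sub g$. All these conditions are sufficient ones, and they leave open how far the theory extends.

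The purpose of this paper is to find its exact extent. Fix $\oy\in\sub g(\oz)$, and consider all problems \eqref{comp} having a Karush--Kuhn--Tucker (KKT) pair $(\ox,\oy)$ with $\Phi(\ox)=\oz$. Our first main result, Theorem~\ref{main1}, concerns polyhedral sets $\Th$.
\begin{quote}\em
The SOSC implies linear convergence for all these problems if and only if $\sub g$ is calm at $\oz$ for $\oy$ and the set $\sub g(\oz)$ is polyhedral near $\oy$.
\end{quote}
Thus the Fern\'andez--Solodov theorem needs no second-order differentiability of $g$ in any generalized sense, and it holds at all points of a cone only if the cone is polyhedral. Our second main result, Theorem~\ref{main2}, settles the same question for the theorem in \cite{HS}. It involves a weakening of semi-stability in which the subgradient moves only within a face of $\sub g(\oz)$, and it allows any set $\Th$ whose indicator has this property.
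\begin{quote}\em
The SOSC and calmness of the multiplier mapping imply linear convergence for all these problems if and only if $g$ is facially semi-stable at $\oz$ for $\oy$. In that case, under the SOSC, calmness is also necessary for linear convergence in each individual problem.
\end{quote}
In both statements linear convergence is meant to be uniform over nearby starting points, as it is in \cite{FS,HS}; see Definition~\ref{lin}. The necessity parts do not assert that some single trajectory is sublinear.

Our analysis does not pass through a primal-dual error bound, which is why only one property of $g$ survives. We compare the local dual function of \eqref{comp} with a convex function that depends on $\ph$ and $\Phi$ only through their first-order expansions at $\ox$. This gives upper and lower bounds of the same form on the number of iterations needed to halve the distance to the multiplier set (Theorem~\ref{rates}).

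Section~\ref{pre} fixes the notation and the basic estimates. Section~\ref{fss} introduces facial semi-stability, verifies it for several classes of functions, and shows that it fails for a small sparse semidefinite program. Section~\ref{ebs} relates it to the KKT error bound and answers the question posed after \cite[Theorem~3.9]{HS}. Section~\ref{local} contains the rate analysis, and Section~\ref{char} proves the two characterizations.

\section{Preliminaries}\label{pre}
\subsection{Notation}
Our terminology is that of \cite{rw}. We write $\B$ for the closed unit ball and $\B_r(x)=x+r\B$. The symbols $\delta_C$, $P_C$, $T_C$, and $N_C$ denote the indicator, projection, tangent cone, and normal cone of a closed convex set $C$, and $K^*$ is the polar of a cone $K$. We call $C$ {\em polyhedral near} $\oy\in C$ if it agrees with a polyhedral convex set on a neighborhood of $\oy$. This always holds when $\oy\in\ri C$.

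Let $g$ be proper, lsc, and convex, and let $\oy\in\sub g(\oz)$. The mapping $\sub g$ is {\em calm} at $\oz$ for $\oy$ if there is $c$ such that $\dist(y,\sub g(\oz))\le c\|z-\oz\|$ whenever $y\in\sub g(z)$ and $(z,y)$ is near $(\oz,\oy)$. The second-order difference quotients and the second subderivative of $g$ are
$$
\Delta_t^2g(\oz,y)(w)=\frac{g(\oz+tw)-g(\oz)-t\la y,w\ra}{t^2/2},\qquad
\dd g(\oz,\oy)(w)=\liminf_{t\searrow0,\;w'\to w}\Delta_t^2g(\oz,\oy)(w').
$$
The quotients are nonnegative for $y\in\sub g(\oz)$. The critical cone is $K_g(\oz,\oy)=N_{\sub g(\oz)}(\oy)$. If $t_k\searrow0$, $y^k\to\oy$, and $w^k\to w$, then
\begin{equation}\label{crit}
\sup_k\Delta_{t_k}^2g(\oz,y^k)(w^k)<\infty\quad\Longrightarrow\quad w\in K_g(\oz,\oy),
\end{equation}
because $\la y-y^k,w^k\ra\le\frac{t_k}{2}\Delta_{t_k}^2g(\oz,y^k)(w^k)$ for every $y\in\sub g(\oz)$.

\subsection{A First-Order Framework for ALM}
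Put $L(x,y)=\ph(x)+\la y,\Phi(x)\ra$. Throughout, $\ox\in\Th$, $\oz=\Phi(\ox)$, and $\oy$ is an element of the closed convex set of multipliers
$$
M=\big\{y\in\sub g(\oz)\,\big|\,-\nabla_xL(\ox,y)\in N_\Th(\ox)\big\}.
$$
We abbreviate $d_M(y)=\dist(y,M)$. The SOSC at $(\ox,\oy)$ reads
\begin{equation}\label{sosc}
\begin{cases}
\la\nabla^2_{xx}L(\ox,\oy)\xi,\xi\ra+\Gamma(\xi)>0\quad\mbox{for all}\;\;\xi\ne0,\\
\mbox{where}\;\;\Gamma(\xi):=\dd\delta_\Th\big(\ox,-\nabla_xL(\ox,\oy)\big)(\xi)+\dd g(\oz,\oy)(\nabla\Phi(\ox)\xi).
\end{cases}
\end{equation}
For polyhedral $\Th$, the first term of $\Gamma$ is the indicator of the critical cone, and \eqref{sosc} is the condition used in \cite{HS}.

It is convenient to keep the variable $z$ from \eqref{aug}. For $p=(x,z)$ and $\op=(\ox,\oz)$, define
\begin{gather*}
f(p)=\delta_\Th(x)+g(z),\qquad h(p)=\Phi(x)-z,\qquad\Lambda(p,y)=\ph(x)+\la y,h(p)\ra,\qquad B=\nabla h(\op),\\
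Q_\rho(p,y)=f(p)+\Lambda(p,y)+\tfrac\rho2\|h(p)\|^2-\psi(\ox),\qquad
\ell(p,y)=f(p)-f(\op)+\la\nabla_p\Lambda(\op,y),p-\op\ra .
\end{gather*}
Then $y\in M$ if and only if $\ell(\cdot,y)\ge0$, and
\begin{equation}\label{shift}
\ell(p,y)=\ell(p,y')+\la y-y',B(p-\op)\ra .
\end{equation}
Let $L_0\ge1$ be a Lipschitz constant on $\B_1(\ox)\times\Y$ for $h$, $\nabla h$, and all $\nabla_p\Lambda(\cdot,y)$ with $y\in\B_1(\oy)$. For $p\in\dom f$ with $x\in\B_1(\ox)$ and for $y\in\B_1(\oy)$, we have
\begin{equation}\label{taylor}
|Q_0(p,y)-\ell(p,y)|\le\tfrac{L_0}{2}\|p-\op\|^2,\qquad\|p-\op\|\le(1+L_0)\|x-\ox\|+\|h(p)\|.
\end{equation}

Given $v\in\X$, we call $(p,y)$ {\em $v$-stationary} if $y\in\sub g(z)$ and $v\in\nabla_xL(x,y)+N_\Th(x)$. Equivalently, $(v,0)-\nabla_p\Lambda(p,y)\in\sub f(p)$. If $x\in\Th$, if $z$ is the minimizer in \eqref{aug}, and if $y^+=y+\rho h(p)$, then \cite[Theorem~2.26]{rw} gives
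\begin{equation}\label{step}
\begin{gathered}
\LL(x,y,\rho)-\psi(\ox)=Q_\rho(p,y),\qquad y^+\in\sub g(z),\\
\nabla_y\LL(x,y,\rho)=h(p),\qquad\nabla_x\LL(x,y,\rho)=\nabla_xL(x,y^+).
\end{gathered}
\end{equation}

The function that will govern the speed of the ALM is
\begin{equation}\label{gap}
E(y):=-\min_p\big\{\ell(p,y)+\tfrac12\|p-\op\|^2\big\}.
\end{equation}
It is a regularized gap function, in the spirit of \cite{Fuk}, for the KKT system with $x$ frozen at $\ox$. It is finite and convex, and it involves no second derivatives. The minimum in \eqref{gap} is attained at $p(y):=\prox_f(\op-\nabla_p\Lambda(\op,y))$. We set $R(y):=\|p(y)-\op\|$, which vanishes exactly on $M$.

\begin{Lemma}\label{basic} The following properties hold.
\begin{enumerate}
\item $\frac12R(y)^2\le E(y)\le L_0R(y)d_M(y)$ for all $y\in\Y$.
\item If $(p,y)$ is $v$-stationary, $x\in\B_1(\ox)$, and $y\in\B_1(\oy)$, then
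$$
R(y)\le3L_0\|p-\op\|+\|v\|,\qquad Q_0(p,y)\le\tfrac{L_0}{2}\|p-\op\|^2+\|v\|\,\|p-\op\|.
$$
\end{enumerate}
\end{Lemma}
\begin{proof}
The function minimized in \eqref{gap} is strongly convex with modulus $1$ and vanishes at $\op$. This gives the first inequality in (a). The second follows from \eqref{shift} with $p=p(y)$ and $y'=P_M(y)$.

In (b), we have $p=\prox_f(p+(v,0)-\nabla_p\Lambda(p,y))$. Nonexpansiveness yields $\|p-p(y)\|\le(1+L_0)\|p-\op\|+\|v\|$, and the first estimate follows. For the second, add the inequalities
$$
f(p)-f(\op)\le\la(v,0)-\nabla_p\Lambda(p,y),p-\op\ra,\quad
\Lambda(p,y)-\Lambda(\op,y)\le\la\nabla_p\Lambda(p,y),p-\op\ra+\tfrac{L_0}{2}\|p-\op\|^2 .
$$
\end{proof}

We say that {\em the multiplier mapping is calm} if there is $c$ such that
\begin{equation}\label{calm}
d_M(y)\le c\,R(y)\quad\mbox{for all $y$ near $\oy$}.
\end{equation}
By Lemma~\ref{basic}(a), this holds if and only if $E\ge\mu\,d_M^2$ near $\oy$ for some $\mu>0$. To compare \eqref{calm} with the definition in \cite{HS}, put $R_g(y)=\|\oz-\prox_g(\oz+y)\|$, so that
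$$
R(y)^2=\|\ox-P_\Th(\ox-\nabla_xL(\ox,y))\|^2+R_g(y)^2 .
$$
For polyhedral $\Th$ and $y$ near $\oy$, the first norm equals $\dist(-\nabla_xL(\ox,y),N_\Th(\ox))$. With $z'=\prox_g(\oz+y)$, the definition of the proximal mapping and monotonicity of $\sub g$ give
\begin{equation}\label{Rg}
y+\oz-z'\in\sub g(z'),\qquad R_g(y)\le\dist\big(\oz,(\sub g)^{-1}(y)\big).
\end{equation}
Hence, for polyhedral $\Th$, condition \eqref{calm} is equivalent to the calmness assumed in \cite{HS}. It also follows from \eqref{Rg} that $\sub g$ is calm at $\oz$ for $\oy$ if and only if $\dist(y,\sub g(\oz))=O(R_g(y))$ near $\oy$.

We adopt a weak notion of linear convergence, which strengthens the necessity results. The sufficiency results will deliver much more.

\begin{Definition}\label{lin}
The ALM {\em converges linearly at} $(\ox,\oy)$ if for every sufficiently large $\rho$ there are $\gamma,\delta,C>0$ and $q\in(0,1)$ with the following property. For each $y^0\in\B_\delta(\oy)$, some sequence generated by \eqref{exact} with $\rho_k\equiv\rho$ satisfies
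$$
\|x^k-\ox\|+d_M(y^k)\le Cq^k\,d_M(y^0)\quad\mbox{for all}\;\;k\ge1 .
$$
\end{Definition}

\section{Facial Semi-Stability of Second Subderivatives}\label{fss}

The semi-strict second subderivative $\sd g(\oz,\oy)$ of \cite[Definition~4.1]{HS} is the lower limit of the quotients $\Delta_t^2g(\oz,y)(w')$ in which $y$, too, is allowed to tend to $\oy$ within $\sub g(\oz)$. Semi-stability means that it agrees with $\dd g(\oz,\oy)$. Our starting observation is that the multipliers of a given problem cannot move that freely. They stay in the face of $\sub g(\oz)$ exposed by the critical direction under consideration.

\begin{Definition}
For $w\in\Y$, let $F_w=\{y\in\sub g(\oz)\,|\,\la y-\oy,w\ra=0\}$ and
$$
\fd g(\oz,\oy)(w)=\liminf_{\substack{t\searrow0,\;w'\to w\\ y\to\oy,\;y\in F_w}}\Delta_t^2g(\oz,y)(w').
$$
We call $g$ {\em facially semi-stable} at $\oz$ for $\oy$ if $\fd g(\oz,\oy)=\dd g(\oz,\oy)$. We call the set $\Th$ in \eqref{comp} facially semi-stable if $\delta_\Th$ has this property at $\ox$ for $-\nabla_xL(\ox,\oy)$.
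\end{Definition}

We always have $0\le\sd g(\oz,\oy)\le\fd g(\oz,\oy)\le\dd g(\oz,\oy)$. All three functions are positively homogeneous of degree two and vanish at $0$. By \eqref{crit}, they are infinite outside $K_g(\oz,\oy)$. So only nonzero critical directions have to be checked. Below, $\lambda(Z)$ is the nonincreasing vector of eigenvalues of $Z\in\Sym^n$.

\begin{Proposition}\label{classes}
The function $g$ is facially semi-stable at $\oz$ for $\oy$ in each of the following cases:
\begin{enumerate}
\item its second subderivative is semi-stable, as for CPLQ and nondegenerate ${\cal C}^2$-decomposable functions;
\item $F_w$ is polyhedral near $\oy$ for each nonzero $w\in K_g(\oz,\oy)$, as happens when $\sub g(\oz)$ is polyhedral near $\oy$;
\item $g$ is the indicator of a finite product of closed convex cones in $\R^3$;
\item $g=\theta\circ\lambda$ on $\Sym^n$, where $\theta$ is proper, lsc, convex, permutation invariant, and facially semi-stable at $\lambda(\oz)$ for $\lambda(\oy)$.
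\end{enumerate}
\end{Proposition}
\begin{proof}
Case (a) is immediate; the two classes are treated in \cite[Examples~4.3 and 4.4]{HS}.

In case (b), there is $r>0$ such that every $y\in F_w$ close to $\oy$ has the form $(1-s)\oy+sy'$ with $y'\in F_w$ and $s=\|y-\oy\|/r$. The quotients are affine in $y$ and nonnegative at $y'$. Therefore $\Delta_t^2g(\oz,y)\ge(1-s)\Delta_t^2g(\oz,\oy)$, and $s\to0$ as $y\to\oy$.

In case (c), split $g$ into the indicator $g_1$ of those factors in which $\oz$ has a nonzero component and the indicator $g_2$ of the others. The normal cone to a cone in $\R^3$ at a nonzero point has dimension at most two, so (b) applies to $g_1$. Let $w=(w_1,w_2)$ be critical. Then $F_w=F_{w_1}\times F_{w_2}$ and $\Delta_t^2g_2(0,\oy_2)(w_2)=0$ for all $t>0$. Hence
$$
\fd g(\oz,\oy)(w)\ge\fd g_1(\oz_1,\oy_1)(w_1)=\dd g_1(\oz_1,\oy_1)(w_1)\ge\dd g(\oz,\oy)(w).
$$

In case (d), we may assume that $\oz=\Diag\bar\lambda$ with $\bar\lambda=\lambda(\oz)$. Partition matrices according to the distinct eigenvalues of $\oz$, and let ${\bf D}\subset\Sym^n$ consist of the block diagonal ones. For $W\in{\bf D}$, let $\nu(W)\in\R^n$ list the ordered eigenvalues of the successive blocks. We use two facts from \cite{Lew}. First, each $y\in\sub g(\oz)$ lies in ${\bf D}$ and satisfies $\nu(y)=\lambda(y)\in\sub\theta(\bar\lambda)$. Second, Fan's inequality $\la y,W\ra\le\la\nu(y),\nu(W)\ra$ holds on ${\bf D}$, with equality only if $y=U\Diag\nu(y)U^\top$ and $W=U\Diag\nu(W)U^\top$ for a block diagonal orthogonal $U$.

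Consider the map $(W,S)\mapsto e^S(\oz+W)e^{-S}$, where $W\in{\bf D}$ and $S$ is skew-symmetric with zero diagonal blocks. Its derivative at the origin, $(W,S)\mapsto W+S\oz-\oz S$, is an isomorphism onto $\Sym^n$. Let $\Xi$ be the first component of its local inverse. Then $\Xi$ is smooth, $\Xi(\oz)=0$, $\nabla\Xi(\oz)=P_{\bf D}$, and $g(z)=\theta(\bar\lambda+\nu(\Xi(z)))$ near $\oz$. For bounded $H'$ and bounded $y\in\sub g(\oz)$, expanding $W':=\Xi(\oz+tH')/t$ gives
\begin{align*}
\Delta_t^2g(\oz,y)(H')={}&\Delta_t^2\theta(\bar\lambda,\nu(y))(\nu(W'))+\tfrac2t\big(\la\nu(y),\nu(W')\ra-\la y,W'\ra\big)\\
&+\la y,\nabla^2\Xi(\oz)(H',H')\ra+o(1).
\end{align*}
The first two terms on the right are nonnegative.

Let $\fd g(\oz,\oy)(H)<\infty$, and write $H=W+S\oz-\oz S$. Both terms are bounded along a sequence realizing this lower limit. Thus $\nu(W)\in K_\theta(\bar\lambda,\nu(\oy))$ and $\la\nu(\oy),\nu(W)\ra=\la\oy,W\ra$. For $y\in F_H$, we get
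$$
\la\nu(y),\nu(W)\ra\ge\la y,W\ra=\la\oy,W\ra=\la\nu(\oy),\nu(W)\ra\ge\la\nu(y),\nu(W)\ra .
$$
So $\nu(y)$ lies in the face of $\sub\theta(\bar\lambda)$ exposed by $\nu(W)$. The assumption on $\theta$ now yields
\begin{equation}\label{spec}
\fd g(\oz,\oy)(H)\ge\dd\theta(\bar\lambda,\nu(\oy))(\nu(W))+\la\oy,\nabla^2\Xi(\oz)(H,H)\ra .
\end{equation}
Take $U$ from the equality case of Fan's inequality for $\oy$ and $W$. Choose $t_k\searrow0$ and $w^k\to\nu(W)$ realizing the second subderivative in \eqref{spec}, and define $H^k$ by
$$
\oz+t_kH^k=e^{t_kS}\big(\oz+t_kU\Diag(w^k)U^\top\big)e^{-t_kS}.
$$
Then $H^k\to H$, and the same expansion of $\Xi$ shows that $\Delta_{t_k}^2g(\oz,\oy)(H^k)$ tends to the right-hand side of \eqref{spec}. That side is therefore at least $\dd g(\oz,\oy)(H)$, which completes the proof.
\end{proof}

The argument for (b) is the one behind the upper semicontinuity of convex functions on polytopes \cite{GKR}. For relative interior points of faces of cones, a similar comparison appears in \cite[Lemma~1]{DLY}. The computation in (d) parallels that of $\dd(\theta\circ\lambda)$ for a fixed subgradient in \cite{DSW}. Case (c) covers products of exponential and three-dimensional power cones. Cases (b) and (d) together cover every convex spectral function whose symmetric part is differentiable, separable, or CPLQ.

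\begin{Lemma}\label{key}
Let $g$ and $\Th$ be facially semi-stable. If $t_k\searrow0$, $w^k\to(\xi,\nabla\Phi(\ox)\xi)$, and $y^k\to\oy$ with $y^k\in M$, then
$$
\liminf_{k\to\infty}\;2t_k^{-2}\,\ell(\op+t_kw^k,y^k)\ge\Gamma(\xi).
$$
If $y^k\equiv\oy$, this holds without facial semi-stability.
\end{Lemma}
\begin{proof}
With $w^k=(\xi^k,\zeta^k)$, the expression on the left is the sum of the nonnegative quotients $\Delta_{t_k}^2\delta_\Th(\ox,-\nabla_xL(\ox,y^k))(\xi^k)$ and $\Delta_{t_k}^2g(\oz,y^k)(\zeta^k)$. This proves the last claim. For the first, we may pass to a subsequence along which the sum has a finite limit. By \eqref{crit}, $\xi$ is critical for $\delta_\Th$ and $\nabla\Phi(\ox)\xi$ is critical for $g$. Therefore
$$
\la-\nabla\Phi(\ox)^*(y^k-\oy),\xi\ra\le0\quad\mbox{and}\quad\la y^k-\oy,\nabla\Phi(\ox)\xi\ra\le0 .
$$
The left-hand sides are opposite numbers, so both vanish. The subgradients in the two quotients thus lie in the required faces, and facial semi-stability applies.
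\end{proof}

We say that {\em uniform quadratic growth} holds if there are $\kappa,\gamma\in(0,1]$ and $\bar\rho>0$ such that
\begin{equation}\label{uqg}
Q_{\bar\rho}(p,y)\ge\kappa\|p-\op\|^2\quad\mbox{for all}\;\;p\in\B_\gamma(\ox)\times\Y,\;\;y\in M\cap\B_\gamma(\oy).
\end{equation}
By the second estimate in \eqref{taylor}, replacing $\|p-\op\|$ with $\|x-\ox\|$ gives an equivalent condition, up to a change of constants. So \eqref{uqg} is the uniform growth condition for $\LL$ used in \cite{FS,HS}.

\begin{Theorem}\label{growth}
If $g$ and $\Th$ are facially semi-stable, then the SOSC implies uniform quadratic growth. For arbitrary $g$ and $\Th$, the SOSC implies \eqref{uqg} for the single multiplier $y=\oy$.
\end{Theorem}
\begin{proof}
If the first claim fails, there are $p^k$ with $x^k\to\ox$ and $y^k\to\oy$ in $M$ such that $Q_k(p^k,y^k)<t_k^2/k$, where $t_k=\|p^k-\op\|>0$. If the second fails, the same holds with $y^k\equiv\oy$. Since $\ell(\cdot,y^k)\ge0$, the first estimate in \eqref{taylor} gives $\|h(p^k)\|/t_k\to0$. The second then gives $t_k\to0$. Along a subsequence, $(p^k-\op)/t_k$ converges to a unit vector in $\ker B$, that is, to $(\xi,\nabla\Phi(\ox)\xi)$ with $\xi\ne0$. By Taylor's formula,
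$$
\tfrac2k>2t_k^{-2}Q_0(p^k,y^k)=2t_k^{-2}\ell(p^k,y^k)+\la\nabla^2_{xx}L(\ox,\oy)\xi,\xi\ra+o(1).
$$
In view of Lemma~\ref{key}, this contradicts \eqref{sosc}.
\end{proof}

The compactness argument above follows \cite[Theorem~4.7]{HS}; the new ingredient is Lemma~\ref{key}. The next example shows that some condition on $g$ is needed even for a very regular conic program.

\begin{Example}\label{vinberg}
Let $\Y=\{z\in\Sym^3\,|\,z_{13}=0\}$ with the trace inner product. Let $K$ consist of those $z\in\Y$ whose principal submatrices indexed by $\{1,2\}$ and by $\{2,3\}$ are positive semidefinite. This is the Vinberg cone of tridiagonal matrices that have a positive semidefinite completion. Take $g=\delta_K$, $\Th=\R^2$, and
$$
\ph(x)=x_1-\tfrac12x_2^2,\qquad
\Phi(x)=\begin{pmatrix}x_1&0&0\\0&x_1&x_2\\0&x_2&1\end{pmatrix},\qquad\ox=0,\qquad\oy=-\Diag(0,1,0).
$$
The elements of $N_K(z)$ are the matrices $-(Y'+Y'')$, where $Y'$ and $Y''$ are positive semidefinite, orthogonal to $z$, and supported on the first and second block, respectively. So $N_K(\oz)$ consists of the negative semidefinite matrices supported on the first block, and $M=\{y\in N_K(\oz)\,|\,{\rm tr}\,y=-1\}$. Slater's condition holds at $x=(1,0)$. Strict complementarity holds as well, since $M$ meets $\ri N_K(\oz)$.

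The multiplier mapping is calm. Indeed, complementarity on the second block gives $Y''_{23}z_{33}=-Y''_{22}z_{23}$ and $Y''_{33}z_{33}=-Y''_{23}z_{23}$. The last row of a bounded $y\in N_K(z)$ is therefore $O(\|z-\oz\|)$, and $N_K$ is calm. Any $y$ near $\oy$ is thus within $O(R(y))$ of an element of $N_K(\oz)$ with trace $-1+O(R(y))$. Rescaling that element proves \eqref{calm}.

The SOSC holds too. From $z_{22}z_{33}\ge z_{23}^2$ on $K$ we get $\dd g(\oz,\oy)(w)\ge2w_{23}^2$, with the value $\infty$ unless $w_{22}=0$. So the left-hand side of \eqref{sosc} is infinite if $\xi_1\ne0$ and is at least $\xi_2^2$ otherwise.

Now let $a\ne0$, $\eta=(a,1,0)^\top$, and $\zeta=(-1/a,1,0)^\top$. The multipliers $y^a=-\eta\eta^\top/(1+a^2)\in M$ tend to $\oy$ as $a\to0$. For $x=(0,s)$, the matrix $z=\Phi(x)+s^2\zeta\zeta^\top$ belongs to $K$. Since $\la\eta,\zeta\ra=0$,
$$
\LL(x,y^a,\rho)\le-\tfrac12s^2+\tfrac\rho2\|\zeta\|^4s^4<0=\LL(\ox,y^a,\rho)\quad\mbox{for small}\;\;s\ne0 .
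$$
Hence $\ox$ is not a local minimizer of $\LL(\cdot,y^a,\rho)$ for any $\rho$. Uniform quadratic growth fails, and the choice $y^0=y^a$ shows that the ALM does not converge linearly at $(\ox,\oy)$. By Theorem~\ref{growth}, $\delta_K$ is not facially semi-stable.
\end{Example}

\begin{Remark}
Facial semi-stability is strictly weaker than semi-stability. Let $g$ be the indicator of $\{z\in\Sym^2_+\,|\,\|z\|^2\le2z_{11}\}$, and let $\oz=0$ and $\oy=-\Diag(1,0)$. Then $\sub g(0)=-\Sym^2_+$, the critical cone is generated by $w=\Diag(0,1)$, and $F_w$ is a ray. So Proposition~\ref{classes}(b) applies. The norm constraint gives $\dd g(0,\oy)(w)\ge1$. However, for $a\ne0$, $w'=(a,1)^\top(a,1)$, and $y=-(1,-a)^\top(1,-a)$, the quotient $\Delta_t^2g(0,y)(w')$ vanishes for small $t$. Thus $\sd g(0,\oy)(w)=0$.
\end{Remark}

\section{Error Bounds for KKT Systems}\label{ebs}

Our rate analysis will not use a primal-dual error bound. Since such a bound is the basis of \cite{FS,HS21,HS}, we first explain how it relates to uniform growth. We say that the {\em KKT error bound} holds if there is $c$ such that
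\begin{equation}\label{eb}
\|p-\op\|+d_M(y)\le c\big(\|v\|+\|h(p)\|\big)\quad\mbox{whenever $(p,y)$ is $v$-stationary and near $(\op,\oy)$}.
\end{equation}
For polyhedral $\Th$, this is equivalent to the conclusion of \cite[Theorem~3.9]{HS}; see \cite[Proposition~5.2]{HS}.

We say that $g$ has {\em parabolic recovery} at $\oz$ for $\oy$ if, for every $w\in\dom\dd g(\oz,\oy)$ and every $t_k\searrow0$, there are $w^k=w+O(t_k)$ with $\Delta_{t_k}^2g(\oz,\oy)(w^k)\to\dd g(\oz,\oy)(w)$. For $\Th$, the term refers to $\delta_\Th$ at $\ox$ for $-\nabla_xL(\ox,\oy)$. This property follows from parabolic regularity combined with parabolic epi-differentiability in critical directions. In particular, CPLQ and nondegenerate ${\cal C}^2$-decomposable functions have it; see \cite{MS} and \cite[Theorem~6.2]{HS}.

\begin{Theorem}\label{error}
Assume that the SOSC holds.
\begin{enumerate}
\item The KKT error bound implies both calmness of the multiplier mapping and uniform quadratic growth.
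\item If $g$ and $\Th$ are facially semi-stable and have parabolic recovery, then calmness of the multiplier mapping implies the KKT error bound.
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) For $y$ near $\oy$, write $p(y)=(x',z')$ and put $y'=y+\oz-z'$. The pair $(p(y),y')$ is $v$-stationary with $v=\nabla_xL(x',y')-\nabla_xL(\ox,y)+\ox-x'$. Each of $v$, $h(p(y))$, and $y'-y$ is $O(R(y))$, so \eqref{eb} gives \eqref{calm}.

By Theorem~\ref{growth}, \eqref{uqg} holds for $y=\oy$ with some $\kappa,\gamma,\bar\rho$. Suppose that uniform growth fails. Then there are $y^k\to\oy$ in $M$ for which the minimum of $Q_k(p,y^k)-\|x-\ox\|^2/k$ over $\B_\gamma(\ox)\times\Y$ is negative. Let $p^k$ be a minimizer, and put $t_k=\|p^k-\op\|>0$ and $u^k=h(p^k)$. Growth at $\oy$ gives
$$
\big(\kappa-\tfrac1k\big)t_k^2+\tfrac{k-\bar\rho}{2}\|u^k\|^2\le\|y^k-\oy\|\,\|u^k\|,
$$
whence $ku^k\to0$ and $t_k\to0$. For large $k$ the ball constraint is inactive, so $(p^k,y^k+ku^k)$ is $v^k$-stationary with $v^k=2(x^k-\ox)/k=o(t_k)$. Moreover, $u^k=o(t_k)$ by \eqref{taylor} and $\ell(\cdot,y^k)\ge0$. This contradicts \eqref{eb}.

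(b) By \eqref{calm} and Lemma~\ref{basic}(b), we have $d_M(y)=O(\|p-\op\|+\|v\|)$, so it suffices to bound $\|p-\op\|$. If this bound fails, there are $v^k$-stationary pairs $(p^k,y^k)\to(\op,\oy)$ with $t_k=\|p^k-\op\|>0$ and $\|v^k\|+\|h(p^k)\|=o(t_k)$. We may assume that $w^k=(p^k-\op)/t_k$ converges to $w=(\xi,\nabla\Phi(\ox)\xi)$ with $\xi\ne0$. Put $\hat y^k=P_M(y^k)$, so that $y^k-\hat y^k=O(t_k)$. By stationarity, the convex function $q_k=t_k^{-2}\ell(\op+t_k\,\cdot\,,\hat y^k)$ has at $w^k$ a subgradient of the form
$$
\eta^k=-\big(\nabla^2_{xx}L(\ox,\oy)\xi,0\big)-B^*\frac{y^k-\hat y^k}{t_k}+o(1).
$$
These subgradients are bounded, and $\la\eta^k,w\ra\to-\la\nabla^2_{xx}L(\ox,\oy)\xi,\xi\ra$ because $Bw=0$. Lemma~\ref{key} gives $\liminf_kq_k(w^k)\ge\Gamma(\xi)/2$. Since $q_k(w^k)\le\la\eta^k,w^k\ra$, the number $\Gamma(\xi)$ is finite.

Fix $s\in(0,1)$. Parabolic recovery provides $\tilde w^k=sw+O(t_k)$ with $t_k^{-2}\ell(\op+t_k\tilde w^k,\oy)\to s^2\Gamma(\xi)/2$. As $B\tilde w^k=O(t_k)$ and $\hat y^k\to\oy$, identity \eqref{shift} shows that $q_k(\tilde w^k)$ has the same limit. Passing to the limit in $q_k(w^k)-q_k(\tilde w^k)\le\la\eta^k,w^k-\tilde w^k\ra$, we obtain
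$$
\tfrac12(1-s^2)\Gamma(\xi)\le-(1-s)\la\nabla^2_{xx}L(\ox,\oy)\xi,\xi\ra .
$$
Dividing by $1-s$ and letting $s\nearrow1$ contradicts \eqref{sosc}.
\end{proof}

Part (a) shows that the uniform growth, for which semi-stability is assumed in \cite[Theorem~5.6]{HS}, already follows from the other hypotheses of that theorem. It also shows that the KKT error bound fails in Example~\ref{vinberg}.

Part (b) treats CPLQ and nondegenerate ${\cal C}^2$-decomposable functions by one argument. In \cite{HS} they are handled separately, the former through the identity
\begin{equation}\label{ident}
\widehat D(\sub g)(\oz,\oy)(w)=\cl\big(D(\sub g)(\oz,\oy)(w)-K_g(\oz,\oy)^*\big).
\end{equation}
Here $\widehat D(\sub g)(\oz,\oy)(w)$ is the set of limits of $(y^k-\hat y^k)/t_k$, where $t_k\searrow0$, $w^k\to w$, $y^k\in\sub g(\oz+t_kw^k)$, and $\hat y^k\to\oy$ in $\sub g(\oz)$. The graphical derivative $D(\sub g)$ corresponds to $\hat y^k\equiv\oy$. It was asked in \cite{HS} whether all ${\cal C}^2$-decomposable functions satisfy \eqref{ident}. They do not.

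\begin{Example}\label{question}
Let $g$ be the support function of the closed convex set $S=\{y\in\R^3\,|\,y_3\ge(y_1^2+y_2^4)^{1/2}\}$. Being sublinear, $g$ is ${\cal C}^2$-decomposable at $\oz=0$ with the identity as inner mapping, and this decomposition is nondegenerate. Take $\oy=0$ and $w=(0,0,-1)$.

We have $K_g(0,0)^*=T_S(0)\subset\{\eta\,|\,\eta_3\ge|\eta_1|\}$. Any $\eta\in D(\sub g)(0,0)(w)$ lies in $T_S(0)$ and satisfies $\la\eta,w\ra\ge0$ by monotonicity, so $\eta_1=\eta_3=0$. The right-hand side of \eqref{ident} is therefore contained in $\{\eta\,|\,\eta_3\le-|\eta_1|\}$. On the other hand, for $s=1/k$ put
$$
t_k=s^3,\qquad w^k=(0,2s,-1),\qquad y^k=(0,s,s^2),\qquad\hat y^k=\big(-s^3,s,s^2\sqrt{1+s^2}\big).
$$
The point $y^k$ maximizes $\la w^k,\cdot\ra$ over $S$, so $y^k\in\sub g(t_kw^k)$. Also $\hat y^k\in S=\sub g(0)$, and $(y^k-\hat y^k)/t_k\to(1,0,0)$. Thus \eqref{ident} fails.
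\end{Example}

\section{Local Convergence Rates of ALM}\label{local}

Throughout this section we assume uniform quadratic growth, with constants $\kappa,\gamma,\bar\rho$, and nothing else about $g$ and $\Th$. Note that $\gamma$ may be decreased at will. We study the following inexact method. Its tests are modeled on the relative criteria of \cite{R76,R23}, but the tolerance need not tend to zero.

\begin{Algorithm}[ALM]\label{alg}
Choose $\sigma\ge0$, $y^0\in\Y$, and penalty parameters $\rho_k>0$. For $k=0,1,\ldots$, find $x^{k+1}\in\Th\cap\B_\gamma(\ox)$ such that, with $u^{k+1}=\nabla_y\LL(x^{k+1},y^k,\rho_k)$,
\begin{gather}
\LL(x^{k+1},y^k,\rho_k)\le\min_{\Th\cap\B_\gamma(\ox)}\LL(\cdot,y^k,\rho_k)+\sigma\|u^{k+1}\|^2,\label{test1}\\
\dist\big(-\nabla_x\LL(x^{k+1},y^k,\rho_k),N_\Th(x^{k+1})\big)\le\sigma\|u^{k+1}\|,\label{test2}
\end{gather}
and set $y^{k+1}=y^k+\rho_ku^{k+1}$.
\end{Algorithm}

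Define the constants
$$
\tau=\frac{\kappa}{4L_0}\le\frac14,\qquad\rho_*=\bar\rho+2\sigma+\sigma^2,\qquad\hat\rho=\frac{1+\rho_*}{\tau},\qquad\varepsilon=\frac\gamma5,
$$
and the local dual gap
$$
G_\rho(y)=-\min\big\{Q_\rho(p,y)\,\big|\,p\in\B_\gamma(\ox)\times\Y\big\}\ge0 .
$$
For $\beta\ge0$, call $a\in\Y$ a {\em $\beta$-multiplier} if
\begin{equation}\label{anchor}
Q_{\bar\rho}(p,a)\ge\tfrac\kappa2\|p-\op\|^2-\beta\quad\mbox{for all}\;\;p\in\B_\gamma(\ox)\times\Y .
\end{equation}
Elements of $M\cap\B_\gamma(\oy)$ are $0$-multipliers. This includes $P_M(y)$ for every $y\in\B_\varepsilon(\oy)$, since $\|P_M(y)-\oy\|\le\|y-\oy\|$.

For convex problems, the dual iterates are Fej\'er monotone because they are proximal points \cite{R76}. The next lemma recovers this property without convexity. We shall use it with $\beta=0$ for upper bounds and with $\beta>0$ for lower bounds.

\begin{Lemma}\label{fejer}
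Let $y\in\B_\varepsilon(\oy)$ and $\rho\ge\hat\rho$. Every exact step \eqref{exact} from $(y,\rho)$ passes the tests \eqref{test1} and \eqref{test2}. Let $(x,y^+)$ be any step that passes them, and let $p=(x,z)$ be as in \eqref{step}. Then
\begin{equation}\label{apriori}
\|p-\op\|\le d_M(y),\qquad\|y^+-y\|\le4d_M(y),\qquad\kappa\|p-\op\|^2\le\frac{d_M(y)^2}{\rho-\rho_*}-2G_\rho(y).
\end{equation}
Moreover, every $\beta$-multiplier $a$ satisfies
\begin{equation}\label{fej}
\|y^+-a\|^2\le\|y-a\|^2-\rho\,G_\rho(y)+2\rho\beta .
\end{equation}
\end{Lemma}
\begin{proof}
Put $u=h(p)$, $t=\|p-\op\|$, and $s=\la y-a,u\ra$. The test \eqref{test1} says that
$$
Q_0(p,a)+s+\tfrac\rho2\|u\|^2\le-G_\rho(y)+\sigma\|u\|^2 .
$$
Combining this with \eqref{anchor} gives
\begin{equation}\label{A}
\tfrac\kappa2t^2+s+\tfrac{\rho-\rho_*}{2}\|u\|^2\le\beta-G_\rho(y).
\end{equation}
Take $a=P_M(y)$ and $\beta=0$ for the moment, so that $s\ge-d_M(y)\|u\|$. Since $\rho-\rho_*\ge\rho/2$, we get $\rho\|u\|\le4d_M(y)$. Minimizing over $\|u\|$ on the left of \eqref{A} gives the third estimate in \eqref{apriori}. The first follows from it, because $\kappa(\rho-\rho_*)\ge1$. So far only \eqref{test1} has been used. In particular, exact minimizers lie in the interior of $\B_\gamma(\ox)$ and hence pass \eqref{test2}.

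Return to a general $a$. By \eqref{step} and \eqref{test2}, the pair $(p,y^+)$ is $v$-stationary with $\|v\|\le\sigma\|u\|$. Also $\|y^+-\oy\|\le5\varepsilon\le1$. Lemma~\ref{basic}(b) yields
$$
Q_0(p,a)+s+\rho\|u\|^2=Q_0(p,y^+)\le L_0t^2+\tfrac{\sigma^2}{2}\|u\|^2 .
$$
Using \eqref{anchor} again, we obtain
\begin{equation}\label{Bq}
-L_0t^2+s+\big(\rho-\tfrac{\rho_*}{2}\big)\|u\|^2\le\beta .
\end{equation}
Add \eqref{A} and \eqref{Bq} with weights $1-\tau$ and $\tau$. The coefficient of $t^2$ is $(1-\tau)\kappa/2-\kappa/4>0$. That of $\|u\|^2$ is $(\rho+\tau\rho-\rho_*)/2\ge\rho/2$. Therefore
$$
s+\tfrac\rho2\|u\|^2\le\beta-\tfrac12G_\rho(y).
$$
Multiplying by $2\rho$ and recalling that $y^+=y+\rho u$ gives \eqref{fej}.
\end{proof}

Next we compare the dual gap with the function $E$ from \eqref{gap}, in both directions.

\begin{Lemma}\label{compare}
Let $y\in\B_\varepsilon(\oy)$ and $\rho\ge1$.
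\begin{enumerate}
\item The point $(1-\tau)P_M(y)+\tau y$ is a $\tau E(y)$-multiplier.
\item There is $y'$ with $\|y'-\oy\|\le\|y-\oy\|$ such that
$\displaystyle G_\rho(y)\ge\frac{E(y')}{3L_0}+\frac{\|y'-y\|^2}{2\rho}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) By \eqref{taylor} and \eqref{gap}, $Q_{\bar\rho}(p,y)\ge-E(y)-L_0\|p-\op\|^2$. Combine this with \eqref{uqg} at $P_M(y)$, using weights $\tau$ and $1-\tau$. The claim follows because $Q_{\bar\rho}(p,\cdot)$ is affine and $(1-\tau)\kappa-\tau L_0\ge\kappa/2$.

(b) Put $L_1=3L_0$. Let $p=\op+w$ minimize $\ell(p,y)+\frac{L_1}{2}\|w\|^2+\frac\rho2\|Bw\|^2$, with minimum value $m$, and let $y'=y+\rho Bw$. By \eqref{shift} and the optimality conditions, $p$ also minimizes the convex function $\ell(\cdot,y')+\frac{L_1}{2}\|\cdot-\op\|^2$. Call its minimum value $m'$. Then
$$
m=m'-\frac{\|y'-y\|^2}{2\rho},\qquad m'\le-\frac{E(y')}{L_1}\le0 .
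$$
The equality comes from \eqref{shift}. For the inequality, test the point $\op+(p(y')-\op)/L_1$ and use convexity of $\ell(\cdot,y')$.

It remains to prove that $G_\rho(y)\ge-m$ and $\|y'-\oy\|\le\|y-\oy\|$. From $m'\le0$ and $\ell(p,\oy)\ge0$ we get $\la y'-\oy,Bw\ra+\frac{L_1}{2}\|w\|^2\le0$. Multiplied by $2\rho$, this reads
$$
\|y'-\oy\|^2+\|y'-y\|^2+\rho L_1\|w\|^2\le\|y-\oy\|^2\le\varepsilon^2 .
$$
In particular, $\|w\|\le\gamma$, $\rho\|Bw\|\le1$, and $\rho L_0\|w\|^2\le1$. Since $\|h(p)-Bw\|\le\frac{L_0}{2}\|w\|^2$, it follows that $\frac\rho2\|h(p)\|^2\le\frac\rho2\|Bw\|^2+L_0\|w\|^2$. Together with \eqref{taylor}, this gives $-G_\rho(y)\le Q_\rho(p,y)\le m$.
\end{proof}

For $\delta,r>0$, define the growth modulus
$$
\omega_\delta(r)=\inf\big\{E(y)\,\big|\,y\in\B_\delta(\oy),\;d_M(y)\ge r\big\}\in(0,\infty].
$$
The following theorem says that, in the worst case, the ALM needs about $1+r^2/(\rho\,\omega_\delta(r))$ iterations to halve a distance of order $r$.

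\begin{Theorem}\label{rates}
Assume uniform quadratic growth, and let $\delta\in(0,\varepsilon]$ and $\rho_k\ge\hat\rho$. For every $y^0\in\B_\delta(\oy)$, Algorithm~{\rm\ref{alg}} is well defined. Each of its sequences converges to $(\ox,y^\infty)$ for some $y^\infty\in M$, with $y^k\in\B_\delta(\oy)$ and $\|y^k-y^\infty\|\le2d_M(y^k)$. Moreover, the following hold for all $r,\rho>0$.
\begin{enumerate}
\item If $\rho_k\ge\rho$ for all $k$ and $d_M(y^0)\le2r$, then
$$
d_M(y^k)\le r\quad\mbox{whenever}\quad k\ge24+\frac{9L_0\,r^2}{\rho\,\omega_\delta(r/2)} .
$$
\item If $\omega_\delta(r)<\infty$, there is $y^0\in\B_\delta(\oy)$ with $d_M(y^0)=\tau r$ such that every sequence starting from $y^0$ with $\rho_k\le\rho$ satisfies
$$
d_M(y^k)\ge\frac{\tau r}{2}\quad\mbox{whenever}\quad k\le\frac{\tau\,r^2}{8\rho\,\omega_\delta(r)} .
$$
\end{enumerate}
\end{Theorem}
\begin{proof}
By \eqref{fej} with $a=\oy$, the dual iterates stay in $\B_\delta(\oy)$. So Lemma~\ref{fejer} applies at every step. With $a=P_M(y^j)$, it gives
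\begin{equation}\label{desc}
d_M(y^{j+1})^2\le d_M(y^j)^2-\rho_jG_{\rho_j}(y^j).
\end{equation}
Suppose that $d_M(y^j)>r$ and $\rho_j\ge\rho$, and take $y'$ from Lemma~\ref{compare}(b). Either $d_M(y')\ge r/2$ or $\|y'-y^j\|\ge r/2$. Hence
$$
\rho_jG_{\rho_j}(y^j)\ge\min\Big\{\frac{\rho\,\omega_\delta(r/2)}{3L_0},\;\frac{r^2}{8}\Big\}.
$$
If $d_M(y^0)\le2r$ and $d_M(y^k)>r$, then by \eqref{desc} the product of $k$ and this minimum is less than $3r^2$. This proves (a).

Applying (a) repeatedly with $\rho=\hat\rho$ shows that $d_M(y^k)\to0$. Then $x^k\to\ox$ by \eqref{apriori}. By \eqref{fej}, all $y^j$ with $j\ge k$ lie within distance $d_M(y^k)$ of $P_M(y^k)$. So the dual sequence converges to some $y^\infty\in M$, and $\|y^k-y^\infty\|\le2d_M(y^k)$.

To prove (b), let $y$ attain the infimum defining $\omega_\delta(r)$. Moving $y$ toward $P_M(y)\in\B_\delta(\oy)$ does not increase the convex function $E$, so we may assume that $d_M(y)=r$. Put $y^0=(1-\tau)P_M(y)+\tau y$. Then $d_M(y^0)=\tau r$, and $y^0$ is a $\tau\omega_\delta(r)$-multiplier by Lemma~\ref{compare}(a). Summing \eqref{fej} with $a=y^0$ gives
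$$
\|y^k-y^0\|^2\le2k\rho\tau\,\omega_\delta(r).
$$
For the stated values of $k$, the right-hand side is at most $\tau^2r^2/4$.
\end{proof}

For instance, if $\omega_\delta(r)$ is of exact order $r^\alpha$ with $\alpha>2$ and the penalty is fixed, then the worst value of $d_M(y^k)$ over $y^0\in\B_\delta(\oy)$ is of exact order $k^{-1/(\alpha-2)}$. We now turn to $\alpha=2$.

\begin{Theorem}\label{linear}
Assume uniform quadratic growth. Then the following properties are equivalent.
\begin{enumerate}
\item The multiplier mapping is calm.
\item There are $\delta,c>0$ and $q\in(0,1)$ such that every sequence of Algorithm~{\rm\ref{alg}} with $y^0\in\B_\delta(\oy)$ and $\rho_k\ge\hat\rho$ satisfies
$$
d_M(y^{k+1})\le q\,d_M(y^k),\qquad\|x^{k+1}-\ox\|+\|y^{k+1}-y^\infty\|\le\frac{c}{\rho_k}\,d_M(y^k).
$$
\item The ALM converges linearly at $(\ox,\oy)$.
\end{enumerate}
In {\rm(b)}, the primal-dual sequence converges Q-linearly if $\inf_k\rho_k>c$, and Q-superlinearly if $\rho_k\to\infty$.
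\end{Theorem}
\begin{proof}
Assume (a). Choose $\delta\le\varepsilon$ and $\mu>0$ so that \eqref{calm} and $E\ge\mu\,d_M^2$ hold on $\B_\delta(\oy)$, and put $b=3L_0/(2\mu)$. Consider one step from $y\in\B_\delta(\oy)$ with penalty $\rho\ge\hat\rho$. Lemma~\ref{compare}(b) and the Cauchy--Schwarz inequality give
$$
2G_\rho(y)\ge\frac{d_M(y')^2}{b}+\frac{\|y'-y\|^2}{\rho}\ge\frac{d_M(y)^2}{\rho+b}.
$$
By \eqref{desc}, the first estimate in (b) holds with $q^2=1-\hat\rho/(2\hat\rho+2b)$. By \eqref{apriori},
$$
\kappa\|p-\op\|^2\le\Big(\frac1{\rho-\rho_*}-\frac1{\rho+b}\Big)d_M(y)^2\le\frac{2(\rho_*+b)}{\rho^2}\,d_M(y)^2 .
$$
Lemma~\ref{basic}(b) and \eqref{test2} give $R(y^+)\le(3+\sigma)L_0\|p-\op\|$. Finally, $\|y^+-y^\infty\|\le2d_M(y^+)=O(R(y^+))$ by Theorem~\ref{rates} and \eqref{calm}. This proves (b). The last sentence of the theorem follows from $d_M(y^k)\le\|y^k-y^\infty\|$.

Property (b) implies (c), since exact steps pass the tests. Assume (c), and take a large $\rho\ge\hat\rho$ with constants $\gamma',\delta,C,q$ from Definition~\ref{lin}. We may suppose that $\gamma'=\gamma$. Indeed, if $\gamma'<\gamma$, we decrease $\gamma$, which does not affect $\hat\rho$. If $\gamma'>\gamma$, we decrease $\delta$ until $C\delta\le\gamma$, so that the iterates in Definition~\ref{lin} also minimize over the smaller ball. We may further suppose that $\delta\le\varepsilon$. Fix $k$ with $Cq^k<1/2$. Theorem~\ref{rates}(b) then forces $\omega_\delta(r)\ge\tau r^2/(8\rho k)$ for all $r>0$. Thus $E\ge\tau d_M^2/(8\rho k)$ on $\B_\delta(\oy)$, which is (a).
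\end{proof}

Unlike \cite[Theorem~5.6]{HS}, Theorem~\ref{linear} does not require $\Th$ to be affine. Moreover, the penalty threshold $\hat\rho$ does not depend on the calmness constant.

\begin{Remark}
The algorithms in \cite{FS,HS} have no value test \eqref{test1}. They use the KKT residual
$$
r(x,y)=\dist(-\nabla_xL(x,y),N_\Th(x))+\|\Phi(x)-\prox_g(\Phi(x)+y)\|,
$$
allow a stationarity error $o(r_k)$ with $r_k=r(x^k,y^k)$, and require $\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|\le\hat c\,r_k$. This variant is covered when $\Th$ is polyhedral and the SOSC and the KKT error bound hold. Indeed, by Theorem~\ref{error}(a) and \eqref{apriori}, an exact step has length at most $\|x^k-\ox\|+5d_M(y^k)=O(r_k)$. It is therefore acceptable for a suitable $\hat c$. By \eqref{step} and the inequality in \eqref{Rg}, applied at $\Phi(x^{k+1})$, every acceptable step satisfies $r_{k+1}\le o(r_k)+\hat c\,r_k/\rho_k$. So, for large penalties and small $r_0$, the residuals decrease Q-linearly and the steps are summable.
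\end{Remark}

\section{Characterizations of Linear Convergence}\label{char}

We now fix a proper lsc convex function $g$ and $\oy\in\sub g(\oz)$, and let the remaining data vary. A {\em problem over $(g,\oz,\oy)$} is a problem \eqref{comp}, in any Euclidean space $\X$, together with a point $\ox$ such that $\Phi(\ox)=\oz$ and $\oy\in M$. We need a local converse of Hoffman's lemma. Its proof uses Mirkil's theorem \cite{Mir}: a closed convex cone in a Euclidean space is polyhedral if its orthogonal projections onto all subspaces are closed.

\begin{Lemma}\label{hoff}
Let $S\subset\Y$ be a closed convex set containing $0$. Suppose that for every subspace $V$ there is $c$ such that $\dist(y,S\cap V^\perp)\le c\|P_Vy\|$ for all $y\in S$ near $0$. Then $S$ is polyhedral near $0$.
\end{Lemma}
\begin{proof}
We first derive the normal cone intersection formula, as in \cite{BBL}. Let $n\in N_{S\cap V^\perp}(0)$. For $y\in S$ near $0$,
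$$
\la n,y\ra\le\|n\|\dist(y,S\cap V^\perp)\le c\|n\|\,\|P_Vy\|.
$$
So $0$ minimizes the convex function $c\|n\|\,\|P_V\cdot\|-\la n,\cdot\ra$ over $S$, and $n\in N_S(0)+V$. The opposite inclusion is trivial. Hence $N_S(0)+V=N_{S\cap V^\perp}(0)$ is closed for every $V$, and so is the projection of $N_S(0)$ onto $V^\perp$. By Mirkil's theorem, $N_S(0)$ is polyhedral, and therefore so is $T_S(0)$.

Let $0\ne w\in T_S(0)$, and pick $t_k\searrow0$ and $y^k=t_kw+o(t_k)\in S$. The hypothesis with $V^\perp=\R w$ gives $\dist(t_kw,S\cap\R w)=o(t_k)$. Thus $S$ contains a positive multiple of $w$. Consequently, $T_S(0)$ has finitely many generators lying in $S$. Their convex hull with $0$ is a subset of $S$ that agrees with $T_S(0)$ near $0$. Since $S\subset T_S(0)$, the claim follows.
\end{proof}

\begin{Theorem}\label{main1}
The following properties are equivalent.
\begin{enumerate}
\item For every problem over $(g,\oz,\oy)$ with polyhedral $\Th$, the SOSC implies that the ALM converges linearly at $(\ox,\oy)$.
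\item The ALM converges linearly at $(\ox,\oy)$ for every problem over $(g,\oz,\oy)$ with $\Th=\X$, $\Phi$ affine, and $\ph$ strongly convex and quadratic.
\item The mapping $\sub g$ is calm at $\oz$ for $\oy$, and the set $\sub g(\oz)$ is polyhedral near $\oy$.
\end{enumerate}
When they hold, every problem in {\rm(a)} satisfying the SOSC has uniform quadratic growth and the rates of Theorem~{\rm\ref{linear}(b)}.
\end{Theorem}
\begin{proof}
The problems in (b) satisfy the SOSC, so (a) implies (b).

Assume (b). For a subspace $V\subset\Y$, take
$$
\Th=\X=\Y,\qquad\ox=0,\qquad\Phi(x)=\oz+P_Vx,\qquad\ph(x)=\tfrac12\|x\|^2-\la\oy,P_Vx\ra .
$$
Then $M=\sub g(\oz)\cap(\oy+V^\perp)$ and $R(y)^2=\|P_V(y-\oy)\|^2+R_g(y)^2$. Uniform quadratic growth holds because $Q_0(p,y)=\ell(p,y)+\frac12\|x\|^2$. By Theorem~\ref{linear}, \eqref{calm} holds for every $V$. The choice $V=\{0\}$ shows that $\sub g$ is calm. Since $R_g$ vanishes on $\sub g(\oz)$, the set $\sub g(\oz)-\oy$ satisfies the hypothesis of Lemma~\ref{hoff}. This proves (c).

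Assume (c), and consider a problem as in (a) that satisfies the SOSC. Both $g$ and $\Th$ are facially semi-stable by Proposition~\ref{classes}(b), so Theorem~\ref{growth} gives uniform quadratic growth. The intersection $S$ of $\sub g(\oz)$ with a small cube centered at $\oy$ is polyhedral. Apply Hoffman's lemma \cite{Hof} to the system $y\in S$, $-\nabla_xL(\ox,y)\in N_\Th(\ox)$, whose solution set contains $\oy$ and lies in $M$. For $y$ near $\oy$, it gives
$$
d_M(y)=O\Big(\dist(y,\sub g(\oz))+\dist\big(-\nabla_xL(\ox,y),N_\Th(\ox)\big)\Big)=O(R(y)),
$$
where the last step uses calmness of $\sub g$. Theorem~\ref{linear} now yields (a) and the final claim.
\end{proof}

Condition (c) holds at all points for CPLQ functions, which is the setting of \cite{FS,HS21}. It also holds, for example, for any maximum of finitely many convex functions with Lipschitz gradients. Such a function need not be twice epi-differentiable. In the opposite direction, we obtain the following.

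\begin{Corollary}
Let $K$ be a closed convex cone and $g=\delta_K$. Property {\rm(a)} of Theorem~{\rm\ref{main1}} holds at all pairs $(\oz,\oy)$ if and only if $K$ is polyhedral. For $K=\Sym^n_+$, it holds at $(\oz,\oy)$ if and only if $\rank\oz+\rank\oy=n$ or $\rank\oz\ge n-1$.
\end{Corollary}
\begin{proof}
At $\oz=\oy=0$, condition (c) forces $K^*$, and hence $K$, to be polyhedral. Conversely, the indicator of a polyhedral cone is CPLQ.

For $K=\Sym^n_+$, the mapping $N_K$ is calm \cite[Proposition~3.3]{CST}, and $N_K(\oz)$ is linearly isomorphic to $\Sym^m_+$ with $m=n-\rank\oz$. This cone is polyhedral near every point if $m\le1$, and near every nonsingular matrix for any $m$. If $m\ge2$, it is not polyhedral near a singular matrix. To see this, diagonalize the matrix and vary a $2\times2$ principal block containing a zero eigenvalue. The resulting section is the circular cone $\Sym^2_+$ at a boundary point.
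\end{proof}

The two rank conditions are those singled out in \cite[Proposition~3.2]{CST} for convex semidefinite programs. The corollary shows that no other condition on the pair $(\oz,\oy)$ alone can replace calmness of the multiplier mapping. We finally characterize the functions for which this calmness is the only missing ingredient.

\begin{Theorem}\label{main2}
Let ${\cal P}$ be the class of problems over $(g,\oz,\oy)$ that satisfy the SOSC and have a facially semi-stable set $\Th$. The following properties are equivalent.
\begin{enumerate}
\item The function $g$ is facially semi-stable at $\oz$ for $\oy$.
\item Every problem in ${\cal P}$ has uniform quadratic growth.
\item For every problem in ${\cal P}$, the ALM converges linearly at $(\ox,\oy)$ if and only if the multiplier mapping is calm.
\item For every problem in ${\cal P}$ with a calm multiplier mapping, the ALM converges linearly at $(\ox,\oy)$.
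\end{enumerate}
If $g$ has parabolic recovery at $\oz$ for $\oy$, they are also equivalent to the following.
\begin{enumerate}[start=5]
\item The KKT error bound holds for every problem in ${\cal P}$ in which the multiplier mapping is calm and $\Th$ has parabolic recovery.
\end{enumerate}
\end{Theorem}
\begin{proof}
Theorems~\ref{growth} and \ref{linear} give (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d), and Theorem~\ref{error}(b) gives (a)$\Rightarrow$(e). Suppose that (a) fails. We construct one problem violating both (d) and (e).

There are a unit vector $w$ and a number $\alpha>0$ such that
$$
\fd g(\oz,\oy)(w)<\alpha<\dd g(\oz,\oy)(w).
$$
By lower semicontinuity, $\dd g(\oz,\oy)>\alpha$ on a neighborhood of $w$ in the unit sphere. On the rest of the sphere, $\dist(\cdot,\R_+w)$ is bounded away from zero. By homogeneity, there is therefore $\beta>0$ such that
\begin{equation}\label{beta}
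-\alpha\|\xi\|^2+\beta\dist(\xi,\R_+w)^2+\dd g(\oz,\oy)(\xi)>0\quad\mbox{for all}\;\;\xi\ne0 .
\end{equation}
Let $C=(F_w-\oy)\cap\B$. This is a compact convex set that contains $0$ and is orthogonal to $w$. Define the finite convex function
$$
e(\xi)=\max_{c\in C}\la-c,\xi\ra+\tfrac\beta2\dist(\xi,\R_+w)^2 .
$$
On $\X=\Y\times\R$, consider the data
$$
\Th=\epi e,\qquad\ox=0,\qquad\Phi(\xi,s)=\oz+\xi,\qquad\ph(\xi,s)=s-\la\oy,\xi\ra-\tfrac\alpha2\|\xi\|^2 .
$$
We have $N_\Th(0)=\{-\mu(c,1)\,|\,c\in C,\;\mu\ge0\}$ and $\nabla_xL(0,y)=(y-\oy,1)$. Hence $M=\oy+C$.

\smallskip\noindent{\bf Claim I.} This problem belongs to ${\cal P}$, and $\Th$ has parabolic recovery.

If $t(\xi',s')\in\Th$, $c\in C$, and $\mu\ge0$, then
$$
\Delta_t^2\delta_\Th\big(0,-\mu(c,1)\big)(\xi',s')=\frac{2\mu}{t}\big(\la c,\xi'\ra+s'\big)\ge\mu\beta\dist(\xi',\R_+w)^2 .
$$
The critical directions for the normal vector $(0,-1)$ are the pairs $(\xi,0)$ with $\max_{c\in C}\la-c,\xi\ra=0$. For such a pair, equality holds above with $c=0$, $\mu=1$, $\xi'=\xi$, and $s'=\frac{t\beta}{2}\dist(\xi,\R_+w)^2$. So $\sd\delta_\Th$ and $\dd\delta_\Th$ both equal $\beta\dist(\xi,\R_+w)^2$ on the critical cone. Thus $\Th$ is even semi-stable, and it has parabolic recovery because $s'=O(t)$. The SOSC now follows from \eqref{beta}.

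\smallskip\noindent{\bf Claim II.} The multiplier mapping is calm.

For $y$ near $\oy$, let $(\xi',s')=P_\Th(\oy-y,-1)$. Then $\|(\xi',s')\|\le R(y)$ and $s'\ge0$. The vector $(\oy-y-\xi',-1-s')$ is normal to $\epi e$ at $(\xi',s')$, so
$$
\oy-y-\xi'\in(1+s')\,\sub e(\xi')\subset(1+s')\big(-C+\beta\|\xi'\|\B\big).
$$
Since $C$ is bounded, $d_M(y)=\dist(y-\oy,C)=O(R(y))$.

\smallskip\noindent{\bf Claim III.} For all $\rho,\gamma>0$, there are $y\in M$ arbitrarily close to $\oy$ such that $\ox$ does not minimize $\LL(\cdot,y,\rho)$ over $\Th\cap\B_\gamma(\ox)$.

Choose $t_k\searrow0$, $w^k\to w$, and $y^k\to\oy$ in $F_w$ that realize $\fd g(\oz,\oy)(w)$. Then $y^k\in M$ for large $k$, and so $\LL(\ox,y^k,\rho)=\psi(\ox)$. The points $x^k=(t_kw,0)$ lie in $\Th$, because $e(t_kw)=0$. Insert $z=\oz+t_kw^k$ in \eqref{aug} and use $\la y^k-\oy,w\ra=0$. This gives
$$
\LL(x^k,y^k,\rho)-\psi(\ox)\le\frac{t_k^2}{2}\Big(\Delta_{t_k}^2g(\oz,y^k)(w^k)-\alpha+\rho\|w^k-w\|^2\Big).
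$$
The right-hand side is negative for large $k$, which proves the claim.

\smallskip
Started from a multiplier in Claim III, every exact sequence has $x^1\ne\ox$ although $d_M(y^0)=0$. So (d) fails. Claim III also rules out uniform quadratic growth, and hence (e) fails by Theorem~\ref{error}(a).
\end{proof}

\begin{Remark}
The set $\Th$ in the preceding proof is not polyhedral in general. It can be replaced with a half-space if $\sub g$ is calm at $\oz$ for $\oy$ and
$$
\dist(y,F_w)=O\big(\dist(y,\sub g(\oz))+\dist(y,\aff F_w)\big)\quad\mbox{near}\;\;\oy .
$$
This estimate follows from amenability of the face $F_w$, which holds whenever $\sub g(\oz)$ is a spectrahedron \cite{LRS}. In that case take $\X=(F_w-\oy)^\perp$, $\Th=\{\xi\in\X\,|\,\la w,\xi\ra\ge0\}$, $\ox=0$, $\Phi(\xi)=\oz+\xi$, and
$$
\ph(\xi)=-\la\oy,\xi\ra-\tfrac\alpha2\|\xi\|^2+\tfrac\beta2\dist(\xi,\R w)^2 .
$$
By \eqref{crit}, $\la y-\oy,w\ra\le\dist(y,\sub g(\oz))=O(R(y))$. Also $\dist(P_\X(y-\oy),\R_+w)\le R(y)$. Hence $M=F_w$ and $\dist(y,\aff F_w)=\|P_\X(y-\oy)\|=O(R(y))$, which gives \eqref{calm}. The SOSC follows from \eqref{beta}, and Claim III holds with $x^k=t_kw$. For such functions $g$, Theorem~\ref{main2} therefore remains true when only polyhedral sets $\Th$ are admitted, as in \cite{HS}. We do not know whether this is so for every convex $g$.
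\end{Remark}

\begin{thebibliography}{99}\small
\bibitem{BBL} H.~H. Bauschke, J.~M. Borwein, and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Math. Program. 86 (1999), 135--160.
\bibitem{CST} Y. Cui, D. Sun, and K.-C. Toh, On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions, arXiv:1610.00875.
\bibitem{DM} A. De Marchi and P. Mehlitz, Local properties and augmented Lagrangians in fully nonconvex composite optimization, arXiv:2309.01980.
\bibitem{DSW} C. Ding, E. Sarabi, and S. Wang, Twice epi-differentiability of spectral functions and its applications, arXiv:2602.05357.
\bibitem{DLY} L. Ding, H. Lu, and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.
\bibitem{FS} D. Fern\'andez and M.~V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, SIAM J. Optim. 22 (2012), 384--407.
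\bibitem{Fuk} M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program. 53 (1992), 99--110.
\bibitem{GKR} D. Gale, V. Klee, and R.~T. Rockafellar, Convex functions on convex polytopes, Proc. Amer. Math. Soc. 19 (1968), 867--873.
\bibitem{HMS} N.~T.~V. Hang, B.~S. Mordukhovich, and M.~E. Sarabi, Augmented Lagrangian method for second-order cone programs under second-order sufficiency, J. Global Optim. 82 (2022), 51--81.
\bibitem{HS21} N.~T.~V. Hang and M.~E. Sarabi, Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems, SIAM J. Optim. 31 (2021), 2665--2694.
\bibitem{HS} N.~T.~V. Hang and E. Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, arXiv:2307.15627.
\bibitem{Hes} M.~R. Hestenes, Multiplier and gradient methods, J. Optim. Theory Appl. 4 (1969), 303--320.
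\bibitem{Hof} A.~J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem{KS} C. Kanzow and D. Steck, Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization, Math. Program. 177 (2019), 425--438.
\bibitem{Lew} A.~S. Lewis, Convex analysis on the Hermitian matrices, SIAM J. Optim. 6 (1996), 164--177.
\bibitem{LRS} B.~F. Louren\c{c}o, V. Roshchina, and J. Saunderson, Amenable cones are particularly nice, arXiv:2011.07745.
\bibitem{Mir} H. Mirkil, New characterizations of polyhedral cones, Canad. J. Math. 9 (1957), 1--4.
\bibitem{MS} A. Mohammadi and M.~E. Sarabi, Twice epi-differentiability of extended-real-valued functions with applications in composite optimization, SIAM J. Optim. 30 (2020), 2379--2409.
\bibitem{Pow} M.~J.~D. Powell, A method for nonlinear constraints in minimization problems, in Optimization (R. Fletcher, ed.), Academic Press, 1969, 283--298.
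\bibitem{R76} R.~T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res. 1 (1976), 97--116.
\bibitem{R23} R.~T. Rockafellar, Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming, Math. Program. 199 (2023), 375--420.
\bibitem{rw} R.~T. Rockafellar and R.~J-B Wets, Variational Analysis, Springer, Berlin, 1998.
\bibitem{SSZ} D. Sun, J. Sun, and L. Zhang, The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming, Math. Program. 114 (2008), 349--391.
\bibitem{WD} S. Wang and C. Ding, Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming, Comput. Optim. Appl. 87 (2024), 39--81.
\end{thebibliography}
\end{document}
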